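# Replicable Prediction at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner is $\rho$-pointwise replicable if two runs on independent data, with a common seed, agree at any fixed test point with probability $1-\rho$. Hopkins, Impagliazzo, and Ye showed how to make any PAC learner pointwise replicable on a countable domain, and Zhang found the optimal worst-case agnostic rate. These agnostic bounds grow at least as fast as $1/\alpha^2$ in the excess error $\alpha$, even when the class nearly fits the data.

We determine the sample complexity at every noise level. For any class of VC dimension $d\ge2$ on a countable domain, and distributions on which the best hypothesis has error at most $\eta$, it is
$$\Theta\!\left(\frac{\eta+\alpha}{\alpha^2}\left(\frac d{\rho^2}+\log\frac1\beta\right)\right),$$
where $\beta$ is the failure probability. Replicability holds on all distributions, however noisy. The upper bound is a black-box transformation. We also obtain it on every standard Borel domain, up to a factor of $\log^2(1/\rho)$.

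## 1 Introduction

An algorithm is *replicable* [ILPS22] if two executions that share a seed, but see independent samples, usually return the same output. In PAC learning this is often too much to ask, since even thresholds on the line cannot be learned this way [BGH+23]. Hopkins, Impagliazzo, and Ye [HIY25] showed that the obstacle disappears when agreement is required one test point at a time.

**Definition 1.1 (Pointwise Replicability [HIY25]).** A learner $\mathcal A$ is $\rho$-pointwise replicable if, for every distribution $\mathcal D$ and every point $x$,
$$\Pr_{S,S'\sim\mathcal D^m,\;r}\big[\mathcal A(S;r)(x)\ne\mathcal A(S';r)(x)\big]<\rho .$$

Their main theorem converts an $(\alpha,\beta)$-learner with sample complexity $m(\alpha,\beta)$, on a countable domain, into a $\rho$-pointwise replicable one. The cost is $\tilde O(m(\alpha,\rho^2\beta)\rho^{-2}+\rho^{-2}\alpha^{-4})$ samples in the agnostic setting. In the realizable setting the additive term is $\rho^{-2}\alpha^{-2}$. Zhang [Zha26] later proved that the worst-case agnostic complexity of a VC class is $\Theta(\alpha^{-2}(d\rho^{-2}+\log(1/\beta)))$, and came within logarithmic factors in the realizable case.

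Ordinary learning interpolates between these two settings. If the best hypothesis has error at most $\eta$, the dependence on accuracy is $(\eta+\alpha)/\alpha^2$. We show that pointwise replicable learning has the same dependence.

### 1.1 Our Contributions

Fix a class $\mathcal H$ and write $\mathrm{OPT}=\inf_{h\in\mathcal H}\mathrm{err}(h)$. An *$(\alpha,\beta)$-learner at noise level $\eta$* returns a hypothesis of error at most $\mathrm{OPT}+\alpha$, with probability at least $1-\beta$, whenever $\mathrm{OPT}\le\eta$. Taking $\eta=0$ gives realizable learning and $\eta=1$ gives agnostic learning. The promise concerns accuracy only: Definition 1.1 must hold for every distribution. Throughout, $\alpha\in(0,1)$ and $\beta,\rho\in(0,1/10]$.

| | Noise | Domain | Samples (constant $\beta$) |
|---|---|---|---|
| [HIY25] | $\eta=1$ | countable | $\tilde O\big(\frac d{\rho^2\alpha^2}+\frac1{\rho^2\alpha^4}\big)$ |
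| [HIY25] | $\eta=0$ | countable | $\tilde O\big(\frac d{\rho^2\alpha}+\frac1{\rho^2\alpha^2}\big)$ |
| [Zha26] | $\eta=1$ | countable | $\Theta\big(\frac d{\rho^2\alpha^2}\big)$ |
| [Zha26] | $\eta=0$ | countable | $O\big(\frac{d\log(1/\alpha)+\log(1/\rho)}{\rho^2\alpha}\big)$ |
| **Theorem 1.3** | every $\eta$ | countable | $\Theta\big(\frac{d(\eta+\alpha)}{\rho^2\alpha^2}\big)$ |
| [HIY25] | $\eta=1$ | arbitrary | $\tilde O\big(\frac d{\rho^4\alpha^7}\big)$ |
| **Theorem 1.5** | every $\eta$ | standard Borel | $O\big(\frac{d(\eta+\alpha)\log^2(1/\rho)}{\rho^2\alpha^2}\big)$ |

**A Black-Box Transformation.** Our first result improves the sample complexity in both halves of the main theorem of [HIY25].

**Theorem 1.2 (Informal Theorem 3.1).** On a countable domain, a learner at noise level $\eta$ with sample complexity $m(\cdot,\cdot)$ can be turned into a $\rho$-pointwise replicable $(2\alpha,\beta)$-learner at the same noise level. The transformation makes $O(\rho^{-2})$ calls to the learner, and its sample complexity is
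$$O\!\left(\frac{m\big(\alpha,\min\{1/10,\beta^{\rho^2}\}\big)}{\rho^2}+\frac{\eta+\alpha}{\alpha^2}\Big(\frac1{\rho^2}+\log\frac1\beta\Big)\right).$$

The base learner needs only constant confidence unless $\beta$ is exponentially small in $\rho^{-2}$. For $d\ge2$ and small $\alpha$, the whole bound is $O(m(\alpha,\beta)/\rho^2)$ (see Section 3.3). Up to doubling $\alpha$, this is the overhead that [HIY25] asked for, and it holds at every noise level.

**Optimal Sample Complexity.** With an optimal base learner, the transformation is tight in all five parameters.

**Theorem 1.3.** Let $\mathcal H$ be any class of VC dimension $d\ge2$ on a countable domain, let $\eta\in[0,1]$, and let $\alpha\le1/40$. The sample complexity of $\rho$-pointwise replicable $(\alpha,\beta)$-learning of $\mathcal H$ at noise level $\eta$ is
$$\Theta\!\left(\frac{\eta+\alpha}{\alpha^2}\Big(\frac d{\rho^2}+\log\frac1\beta\Big)\right).$$

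This saves a factor of order $1/(\eta+\alpha)$ over Zhang's agnostic bound, and removes the extra logarithms from the realizable bounds. The noise level need not be known in advance, at the price of one lower-order term.

**Corollary 1.4.** Let $\mathcal H$ have VC dimension $d\ge1$ on a countable domain, and put $\Lambda=d/\rho^2+\log(1/\beta)$. For every $N\ge\Lambda$ there is a $\rho$-pointwise replicable learner on $N$ samples whose error, on every distribution and with probability $1-\beta$, is at most
$$\mathrm{OPT}+O\!\left(\sqrt{\frac{\mathrm{OPT}\cdot\Lambda}N}+\frac{\Lambda+d\log(eN/d)}N\right).$$

**Uncountable Domains.** The learners above use a separate random number for each point of the domain. A different construction handles domains such as $\mathbb R^k$.

**Theorem 1.5.** Every class of VC dimension $d\ge1$ on a standard Borel domain has a $\rho$-pointwise replicable $(\alpha,\beta)$-learner at noise level $\eta$ with sample complexity
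$$O\!\left(\frac{\eta+\alpha}{\alpha^2}\Big(\frac{d\log^2(1/\rho)}{\rho^2}+\log\frac1\beta\Big)\right).$$

### 1.2 Technical Overview

Take labels in $\{0,1\}$ and assume $\eta\ge\alpha$. As in [HIY25], we average about $\rho^{-2}$ independently trained hypotheses. This gives a fractional predictor $p$ whose value at each point varies by $O(\rho)$ between runs. We must round $p$ to a classifier using only $n\approx\eta/(\rho\alpha)^2$ further samples.

**A First Attempt: One Threshold.** Comparing $p$ with a shared threshold from $[1/3,2/3]$ is replicable and at most triples the error. This is enough when $\eta=0$, but it can lose $\Theta(\eta)$ in general. Thresholds drawn from $[0,1]$ preserve the error, but only in expectation.

**Tilting and Selecting.** We first move $p(x)$ toward the empirical majority label at $x$. We then select one of many randomized roundings by a version of Zhang's running-maximum rule [Zha26]. The rule is given the empirical label bias at each point, clipped at $1/\rho$ times its standard error. Wherever clipping occurs, the tilt either fixes the label outright or gains enough to pay for the random fluctuations.

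Zhang's stability bound contains the total squared error of the estimated biases. This can be of order $1/n$ even without noise, which would force $n\ge(\rho\alpha)^{-2}$. We prove a version in which each point is weighted by how fractional its prediction is, and show that the weighted total is $O(\eta/n)$. We also show that the selection is a change of measure with bounded second moment, so tail bounds for independent rounding carry over to it.

**Distributions That Break the Promise.** Our sample is too small for this analysis on noisy distributions, yet replicability must hold there too. We therefore test each base hypothesis on its own small sample, and replicably abort if too few pass. We weight the survivors by their rank in the test, which also removes the need for a high-confidence base learner.

**Uncountable Domains.** Here we round on intervals. We need about $\eta/\alpha$ intervals that each carry error about $\alpha$, with boundaries stable to a $\rho$ fraction of an interval. Locating them takes about $(\eta/\rho\alpha)^2$ hypotheses, far more than we can train to accuracy $\alpha$. However, *coarse* hypotheses of error $O(\eta)$ suffice, and each costs only $O(d/\eta)$ samples. We cut the domain at quantiles of their mistakes. On any interval where rounding $p$ does badly, we use the coarse vote instead.

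### 1.3 Conclusion and Open Questions

On countable domains, pointwise replicability multiplies the dimension term of the sample complexity by $\Theta(\rho^{-2})$. It does not change the dependence on noise, accuracy, or confidence. We do not know whether the factor $\log^2(1/\rho)$ in Theorem 1.5 can be removed at every noise level, or whether the logarithmic term in Corollary 1.4 is needed.

### 1.4 Further Related Work

**Replicable Prediction.** The closest work is [Zha26]. The selection rule in Lemma 3.6, the idea of shifting toward empirical labels, and the cubic potential in our lower bound all appear there. Boosting confidence with a rarely used fallback appears in [AAC+25, BBE+26, Zha26]. The model is an analogue of private prediction [DF18].

**Noise-Dependent Rates.** Optimal non-replicable rates were obtained in [Han16] for the realizable case, in [HLZ24] outside a narrow range of noise levels, and in [MQZ26] in general.

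**Rounding Randomized Classifiers.** Hashing buckets of the domain to random thresholds is used in [CNG19]. Heavy points are treated separately in [LMZ24, HIY25]. The threshold learner of [HIY25] uses empirical quantiles of the marginal distribution.

## 2 Preliminaries

We write $C,c$ for positive absolute constants, $z^\pm=\max(\pm z,0)$, and $\mathrm{clip}_s$ for projection onto $[-s,s]$.

**Statistical Learning.** For $f:\mathcal X\to[0,1]$ and $J\subseteq\mathcal X$, let $\mathrm{err}_J(f)=\mathbb E_{\mathcal D}\big[|f(x)-y|\,\mathbb 1[x\in J]\big]$ and $\mathrm{err}=\mathrm{err}_{\mathcal X}$. Let $D_y(x)$ be the probability of the example $(x,y)$, and put $D=D_0+D_1$ and $\mu=D_1-D_0$. Hats denote empirical versions. For countable $K$,
$$\mathrm{err}_K(f)-\mathrm{err}_K(g)=\sum_{x\in K}\mu(x)\big(g(x)-f(x)\big).$$
We make the usual assumption that base learners are measurable. The next result is used only to instantiate our transformations for VC classes.

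**Theorem 2.1 ([MQZ26], following [Han16, HLZ24]).** Every class of VC dimension $d\ge1$ has an $(\alpha,\beta)$-learner at noise level $\eta$ that uses $O\big((\eta+\alpha)(d+\log(1/\beta))/\alpha^2\big)$ samples.

**Replicability.** We analyze our algorithms with the base learner's coins unshared. Sharing them can only help. Indeed, the disagreement probability at $x$ is $2\mathbb E[a(1-a)]$, where $a$ is the probability of label 1 given the shared coins, and $a(1-a)$ is concave.

**Definition 2.2.** A random function $p:\mathcal X\to[0,1]$ with mean $\bar p$ is *$(\rho,\eta)$-regular* if:

- (R1) $\mathrm{Var}\,\Psi(p)\le\rho^2$ for every measurable functional $\Psi$ that is 1-Lipschitz in the supremum norm;
- (R2) $\mathrm{err}(\bar p)\le\eta$;
- (R3) $\mathbb E_{x\sim\mathcal D}\,\mathrm{Var}\,p(x)\le\rho^2\eta$.

**Concentration.** Besides the Chernoff and Bernstein bounds, we use the Efron–Stein inequality. If $Z^{(i)}$ is obtained from $Z$ by resampling its $i$-th independent input, then
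$$\mathrm{Var}\,Z\le\tfrac12\sum_i\mathbb E(Z^{(i)}-Z)^2=\sum_i\mathbb E\big((Z^{(i)}-Z)^+\big)^2 .$$
We also need a standard maximal inequality, proved in Appendix A.

**Lemma 2.3.** Let $\pi_i$ be countably many independent random signed measures on $\mathbb R$, with total variations $\|\pi_i\|$ satisfying $\sum_i\mathbb E\|\pi_i\|<\infty$. Then
$$\mathbb E\sup_t\Big|\sum_i(\pi_i-\mathbb E\pi_i)(-\infty,t]\Big|\le4\Big(\sum_i\mathbb E\|\pi_i\|^2\Big)^{1/2}.$$

## 3 Replicable Prediction

**Theorem 3.1 (Formal Theorem 1.2).** Let $\mathcal X$ be countable, let $\eta\ge0$, and put $\beta_0=\min\{1/10,\beta^{\rho^2}\}$. Let $\mathcal A$ be an $(\alpha,\beta_0)$-learner at noise level $\eta$ on $m$ samples. There is a $\rho$-pointwise replicable $(2\alpha,\beta)$-learner at noise level $\eta$ that makes $O(\rho^{-2})$ calls to $\mathcal A$ and has sample complexity
$$O\!\left(\frac m{\rho^2}+\frac{\eta+\alpha}{\alpha^2}\Big(\frac1{\rho^2}+\log\frac1\beta\Big)\right).$$

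Together with Theorem 2.1, this gives the upper bound in Theorem 1.3, because $\log(1/\beta_0)=O(1+\rho^2\log(1/\beta))$.

We use two subroutines, which are analyzed in Sections 3.1 and 3.2. The first works on any domain.

**Proposition 3.2 (Ensemble).** Let $0<\alpha\le\eta$ and $\beta_0\le1/10$. The procedure $\mathsf{Ensemble}(\mathcal A,T,\eta,\alpha,\beta_0)$ makes $4T$ calls to $\mathcal A$ and draws $O(T\eta\alpha^{-2}\log(1/\beta_0))$ further samples. It either aborts, or returns hypotheses $h_1,\dots,h_{2T}$ and a convex combination $p$ of them. For every distribution:

1. (Replicability) The probability that exactly one of two runs aborts is at most $3/\sqrt T$.
2. (Regularity) Either the procedure aborts with probability at least $1-1/T$, or the following holds. Given that it does not abort, its output is independent of the shared seed, the $h_t$ are i.i.d. with $\mathbb E\,\mathrm{err}(h_t)^2\le25\eta^2$, and $p$ is $(8/\sqrt T,20\eta)$-regular.
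3. (Accuracy) Suppose $\mathcal A$ has error at most $e^*\le\eta$ with probability $1-\beta_0$. Then with probability $1-3\beta_0^{cT}$, there is no abort and $\mathrm{err}(p)\le e^*+10\alpha$.

**Proposition 3.3 (Rounding).** Let $\mathcal X$ be countable and $0<\alpha\le\eta$. The procedure $\mathsf{Round}(p,\rho,\eta,\alpha)$ draws $\lceil\eta/(\rho\alpha)^2\rceil$ samples and returns a classifier. Let $F,F'$ be its outputs on independent copies $p,p'$ of a $(\rho,\eta)$-regular function, with independent samples and a common fresh seed. Then:

1. (Replicability) $\Pr[F(x)\ne F'(x)]=O(\rho)$ for every $x$.
2. (Accuracy) $\Pr[\mathrm{err}(F)>\mathrm{err}(p)+5\alpha]=O(\rho)$.

> **Algorithm 1.** Set $\eta_1=\eta+\alpha$, $\alpha_1=\alpha/20$, $\rho_1=\rho/C$, and $T=\lceil64/\rho_1^2\rceil$.
>
> 1. Run $\mathsf{Ensemble}(\mathcal A,T,\eta_1,\alpha_1,\beta_0)$. If it aborts, return the constant 0.
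> 2. Let $F=\mathsf{Round}(p,\rho_1,20\eta_1,\alpha_1)$.
> 3. Draw $n_1=\lceil C\eta_1\alpha_1^{-2}(T+\log(1/\beta))\rceil$ fresh samples. If $\widehat{\mathrm{err}}(F)\le\widehat{\mathrm{err}}(p)+6\alpha_1$, return $F$. Otherwise return the $h_t$ of least empirical error.

*Proof of Theorem 3.1.* The sample bound follows by adding the costs of the three steps.

**Replicability.** Fix any distribution and any $x$. Two runs that both abort agree. By Proposition 3.2, at a cost of $O(\rho_1)$ we may assume that neither aborts and that their ensembles are independent copies of a $(\rho_1,20\eta_1)$-regular function. Then $F(x)\ne F'(x)$ with probability $O(\rho_1)$.

It remains to show that Step 3 rarely rejects $F$. Except with probability $O(\rho_1)$, we have $\mathrm{err}(F)\le\mathrm{err}(p)+5\alpha_1$. In that case $\widehat{\mathrm{err}}(F)-\widehat{\mathrm{err}}(p)$ has conditional variance at most $(2\,\mathrm{err}(p)+5\alpha_1)/n_1$. By Chebyshev's inequality and (R2), it exceeds its mean by $\alpha_1$ with probability $O(1/T)$. The total disagreement probability is $O(\rho_1)$, which is less than $\rho$ for large $C$.

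**Accuracy.** Suppose $\mathrm{OPT}\le\eta$, and apply Proposition 3.2 with $e^*=\mathrm{OPT}+\alpha\le\eta_1$. Except with probability $3\beta^{c\rho^2T}\le\beta/3$, there is no abort and $\mathrm{err}(p)\le e^*+10\alpha_1$.

By Bernstein's inequality and a union bound, with probability $1-\beta/2$ every $f\in\{F,p,h_1,\dots,h_{2T}\}$ satisfies
$$|\widehat{\mathrm{err}}(f)-\mathrm{err}(f)|\le\frac{\alpha_1}2\max\Big\{1,\frac{\mathrm{err}(f)}{4\eta_1}\Big\}.$$
In particular, the deviation is at most $\alpha_1/2$ whenever the true or empirical error of $f$ is at most $2\eta_1$. Some $h_t$ has error at most $\mathrm{err}(p)$. So in either branch, the output has empirical error at most $\mathrm{err}(p)+6.5\alpha_1\le2\eta_1$. Its true error is therefore at most $e^*+17\alpha_1\le\mathrm{OPT}+2\alpha$. ∎

### 3.1 Building the Ensemble

> **Algorithm 2: $\mathsf{Ensemble}(\mathcal A,T,\eta,\alpha,\beta_0)$.**
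>
> 1. Perform $4T$ independent trials. Each runs $\mathcal A$ and computes a *score*, the empirical error of the result on $n_0=\lceil60\eta\alpha^{-2}\ln(1/\beta_0)\rceil$ fresh samples. A trial *passes* if its score is at most $2\eta$.
> 2. Draw a shared $\zeta\sim\mathrm{Unif}[1/2,2/3]$. Abort if the fraction of passing trials is below $\zeta$.
> 3. Let $h_1,\dots,h_{2T}$ be the first $2T$ passing hypotheses. Rank them by increasing score, breaking ties by index. Let $p$ be their combination in which rank $j$ has weight $\frac{2(T+1-j)^+}{T(T+1)}$.

*Proof of Proposition 3.2.* **Replicability.** The passing fraction has variance at most $1/(16T)$. So $\zeta$ separates two independent copies of it with probability at most $6/\sqrt{8T}\le3/\sqrt T$.

**Regularity.** If a trial passes with probability below $1/4$, Chebyshev's inequality gives the first alternative. Otherwise, condition on $\zeta$ and on which trials pass. The $2T$ retained (hypothesis, score) pairs are i.i.d. with the law of a trial conditioned on passing.

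A hypothesis of error $e\ge4\eta$ passes with probability at most $\exp(-n_0e/8)\le\exp(-e/\eta)$. Hence
$$\mathbb E\,\mathrm{err}(h_t)^2\le16\eta^2+4\sup_{e\ge4\eta}e^2\exp(-e/\eta)\le25\eta^2 .$$
Each weight is at most $2/T$, so $\mathbb E\,\mathrm{err}(p)\le20\eta$. This is (R2).

Now resample one retained pair, obtaining $p^{(t)}$. Every other rank moves by at most one. Thus $p-p^{(t)}=\sum_sc_sh_s$, where the sum includes the new hypothesis and $\sum_sc_s=0$. Two of the coefficients are at most $2/T$ in absolute value, and the rest are at most $2/T^2$. So $\|p-p^{(t)}\|_\infty\le\sum_s|c_s|\le8/T$, and Efron–Stein gives (R1). By Cauchy–Schwarz,
$$\mathbb E_{\mathcal D}(p-p^{(t)})^2=\mathbb E_{\mathcal D}\Big(\sum_sc_s\big(h_s(x)-y\big)\Big)^2\le\frac8T\sum_s|c_s|\,\mathrm{err}(h_s).$$
The right side has expectation at most $320\eta/T^2$. Applying Efron–Stein at each $x$ gives $\mathbb E_x\mathrm{Var}\,p(x)\le320\eta/T$, which implies (R3).

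**Accuracy.** Call a trial *good* if its score is at most $e^*+\alpha$. Good trials pass. A trial fails to be good with probability at most $\beta_0+\exp(-n_0\alpha^2/3\eta)\le2\beta_0\le1/5$. By the Chernoff bound, except with probability $2\beta_0^{cT}$, more than two thirds of all trials are good, and so are more than two thirds of the first $2T$. Then there is no abort, and every hypothesis of positive weight is good.

For each of the $4T$ trials, let $Y=(\text{error}-\text{score})^+$ if it passes and $Y=0$ otherwise. On the event above,
$$\mathrm{err}(p)\le e^*+\alpha+\frac2T\sum Y .$$
For $y\ge\alpha$ we have
$$\Pr[Y\ge y]\le\exp\Big(-\frac{n_0y^2}{2(2\eta+y)}\Big)\le\exp\Big(-\frac{n_0\alpha y}{6\eta}\Big).$$
The first inequality is the lower Chernoff bound when the error is at most $2\eta+y$. For larger errors it follows because the passing probability decreases with the error.

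So $Y$ is stochastically dominated by $\alpha+\alpha E/(10\ln(1/\beta_0))$, where $E$ is standard exponential. Since $\mathbb E\exp(E/2)=2$, a sum of $4T$ independent copies of $E$ is at most $5T\ln(1/\beta_0)$ except with probability $\beta_0^T$. In that case $\frac2T\sum Y\le9\alpha$. ∎

*Remark.* When $\eta=0$, one can follow $\mathsf{Ensemble}$ by $\mathbb 1[p>\xi]$ for a shared $\xi\sim\mathrm{Unif}[1/3,2/3]$. This has error at most $3\,\mathrm{err}(p)$, and disagreement $O(1/\sqrt T)$ by (R1). So the realizable case of Theorem 1.3 holds on every domain.

### 3.2 Rounding the Ensemble

In this subsection $p$ is $(\rho,\eta)$-regular, and hats refer to an independent sample of size $n$. For each point $x$, let $y^*(x)$ be a most likely label, and define
$$w=|p-y^*|,\qquad\bar w=|\bar p-y^*|,\qquad\Delta=|\hat D_0-D_0|+|\hat D_1-D_1| .$$
Let $\iota(x)$ indicate that the sample contains strictly more copies of $(x,1-y^*)$ than of $(x,y^*)$. For a fixed countable set $K$, put
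$$\Xi=\sum_{x\in K}\Delta^2\,(w+\iota).$$
We will bound all sampling errors through $\Xi$. The next lemma, proved in Appendix A, is the source of the factor $\eta$.

**Lemma 3.4.** $\sum_KD\bar w\le2\eta$ and $\mathbb E\,\Xi=O(\eta/n)$.

For $a(x)\in[-1,1]$, the *tilt* of $p$ by $a$ is
$$q=(1-|a|)\,p+a^+ .$$
It moves $p$ an $|a|$ fraction of the way toward the label indicated by the sign of $a$.

**Lemma 3.5 (Tilting).** Let $\delta>0$, and let $a,B:K\to\mathbb R$ be determined by the sample. Suppose that at every point:

- $a$ lies between $0$ and $\mathrm{clip}_1(\hat\mu/\delta)$, and $B$ lies between $0$ and $\hat\mu$;
- either $B=\hat\mu$ or $a=\mathrm{clip}_1(\hat\mu/\delta)$.

Let $q$ be the tilt of $p$ by $a$. Then $q(1-q)\le w+\iota$. Moreover, there is a function $\Gamma$, depending on $p$ and the sample, such that every $F:K\to\{0,1\}$ satisfies
$$\mathrm{err}_K(F)-\mathrm{err}_K(p)\le\sum_KB\,(q-F)+\Gamma(F)+\frac\Xi{2\delta}.\tag{1}$$
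If $F$ is drawn with independent $\mathrm{Bernoulli}(q(x))$ coordinates, then over all the randomness,
$$\Pr[\Gamma(F)>2\alpha]\le\exp(-\alpha/5\delta)+O\big(\eta/(n\alpha^2)\big).\tag{2}$$

*Proof.* Where $\hat\mu\ne0$, let $v$ be the distance from $p$ to the empirical majority label. Elsewhere let $v=w$. Then
$$v\le w+\iota,\qquad q(1-q)\le(1-|a|)v,\qquad|q-p|=|a|v,\qquad\hat\mu(q-p)\ge0 .$$
Put $R=\hat\mu-B$, $e=\hat\mu-\mu$, and $G=\sum\hat\mu(q-p)\ge0$. Define
$$\Gamma(F)=\Big(\sum R\,(q-F)-\frac G2\Big)+\sum e\,(F-q).$$
Expanding $\mu=B+R-e$ gives
$$\sum\mu(p-F)=\sum B(q-F)+\Gamma(F)+\sum\big(e-\hat\mu/2\big)(q-p).$$
Each term of the last sum is at most $(|e|-|\hat\mu|/2)^+|\hat\mu|v/\delta\le e^2v/(2\delta)$. Since $|e|\le\Delta$, this proves (1).

For (2), condition on $p$ and the sample. The term $R(q-F)$ vanishes unless $R\ne0$ and $|a|<1$. At such a point $|R|\le|\hat\mu|=\delta|a|<\delta$, so
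$$R^2q(1-q)\le\delta\,|\hat\mu|\,|a|\,v=\delta\,\hat\mu(q-p).$$
Thus $\sum R(q-F)$ has mean zero, variance at most $\delta G$, and terms bounded by $\delta$. By Bernstein's inequality, it exceeds $u=\alpha+G/2$ with probability at most $\exp(-3u/14\delta)\le\exp(-\alpha/5\delta)$.

Finally, $\sum e(F-q)$ has conditional second moment at most $\Xi$. Chebyshev's inequality and Lemma 3.4 complete the proof. ∎

The first term of (1) is controlled by the following variant of Zhang's selection rule [Zha26]. The additions we need are item 2 and the weight $q(1-q)$ in item 3.

**Lemma 3.6 (Selection).** Let $\mathcal X$ be countable. There is a randomized map that takes $q\in[0,1]^{\mathcal X}$ and $B\in\ell_1(\mathcal X)$ to a classifier $F$, with the following properties. Write $\sigma^2=\sum B^2q(1-q)$.

1. Almost surely, $\sum B(q-F)\le\alpha$.
2. If a measurable set of classifiers has probability $\varepsilon$ under independent $\mathrm{Bernoulli}(q(x))$ labels, it contains $F$ with probability at most $\sqrt{(1+\sigma^2/\alpha^2)\,\varepsilon}$.
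3. Let $F^*$ be the output on $(q^*,B^*)$ with the same seed, and define $\sigma^*$ accordingly. For every $x$,
$$\Pr[F(x)\ne F^*(x)]\le\Big(1+\frac{\sigma^*}\alpha\Big)|q(x)-q^*(x)|+\frac{17\,\mathcal E}\alpha,$$
where $\mathcal E^2=\sum_{\mathcal X}\big(|B-B^*|\,q(1-q)+|B^*|\,|q-q^*|\big)^2$.

*Proof.* The seed consists of independent uniform variables $Z$ and $(U_z)_{z\in\mathcal X}$ on $[0,1]$. For $t\in[0,1]$ define
$$F_t(z)=\mathbb 1\big[(U_z+t)\bmod1<q(z)\big],\qquad\ell(t)=\sum_zB(z)\big(q(z)-F_t(z)\big),$$
$$W(t)=t-\frac1\alpha\int_0^t\ell,\qquad M(t)=\min\Big\{1,\max_{[0,t]}W\Big\}.$$
Since $\int_0^1\ell=0$, the function $M$ is a Lipschitz distribution function on $[0,1]$. We output $F=F_\tau$, where $\tau=\min\{t:M(t)\ge Z\}$.

Given the $U_z$, the time $\tau$ has distribution function $M$. At almost every $t$, the derivative of $M$ is either zero or equal to that of $W$. Therefore
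$$\text{the conditional density of }\tau\text{ is at most }\big(1-\ell(t)/\alpha\big)^+.\tag{3}$$
Item 1 follows at once. For fixed $t$, the classifier $F_t$ has independent $\mathrm{Bernoulli}(q(z))$ labels, so $\mathbb E(1-\ell(t)/\alpha)^2=1+\sigma^2/\alpha^2$. Item 2 follows from (3) and Cauchy–Schwarz.

For item 3, we change first the time and then the classifier. The map $t\mapsto F_t(x)$ has at most two jumps. A jump at $t$ separates $\tau$ from $\tau^*$ only if $Z$ lies between $M(t)$ and $M^*(t)$. So
$$\Pr[F_\tau(x)\ne F_{\tau^*}(x)]\le2\,\mathbb E\|W-W^*\|_\infty .$$
Let $\pi_z$ be the signed measure on $[0,1]$ whose density is the $z$-th term of $\ell-\ell^*$. These measures are independent and have mean zero, and
$$\|\pi_z\|\le2|B-B^*|\,q(1-q)+2|B^*|\,|q-q^*|,$$
with the right side evaluated at $z$. Lemma 2.3 gives $\mathbb E\|W-W^*\|_\infty\le8\mathcal E/\alpha$.

Next, the set of times with $F_t(x)\ne F^*_t(x)$ has length $|q(x)-q^*(x)|$ and depends only on $U_x$. Also $\mathbb E\big[|\ell^*(t)|\mid U_x\big]\le|B^*(x)|+\sigma^*$. By (3), $\tau^*$ falls in this set with probability at most
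$$|q(x)-q^*(x)|\Big(1+\frac{\sigma^*+|B^*(x)|}\alpha\Big)\le\Big(1+\frac{\sigma^*}\alpha\Big)|q(x)-q^*(x)|+\frac{\mathcal E}\alpha .$$
Adding the two bounds proves item 3. ∎

> **Algorithm 3: $\mathsf{Round}(p,\rho,\eta,\alpha)$.** Set $\delta=\rho\alpha$, $s(z)=\alpha\sqrt{z/\eta}$, and $\kappa(z)=\max\{s(z),\delta\}$.
>
> 1. Draw $n=\lceil\eta/(\rho\alpha)^2\rceil$ samples.
> 2. At each point, set $a=\mathrm{clip}_1\big(\hat\mu/\kappa(\hat D)\big)$ and $B=\mathrm{clip}_{s(\hat D)}(\hat\mu)$. Let $q$ be the tilt of $p$ by $a$.
> 3. Return the output of Lemma 3.6 on $(q,B)$, using the shared seed.

Only sampled points have $B\ne0$, so $W$ is piecewise linear with $O(n)$ pieces.

*Proof of Proposition 3.3.* The hypotheses of Lemma 3.5 hold with $K=\mathcal X$. Indeed, if $B\ne\hat\mu$ then $|\hat\mu|>s(\hat D)$, so either $\kappa(\hat D)=\delta$ or $|a|=1$. Lemma 3.4 gives $\mathbb E\,\Xi=O(\rho^2\alpha^2)$.

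Let $a^*,B^*,q^*$ be the deterministic values obtained by using $\bar p,\mu,D$ in place of $p,\hat\mu,\hat D$. We claim that at every point,
$$|B-B^*|\le\Delta,\qquad|a-a^*|\le2\Delta/\kappa(D).\tag{4}$$
For the first bound, note that $B$ is also the clip of $\hat\mu$ at $\min\{\hat D,s(\hat D)\}$, which is a 1-Lipschitz function of $\hat D$. For the second, both $\kappa(z)$ and $z/\kappa(z)$ are nondecreasing. Hence $\hat D\,|1/\kappa(\hat D)-1/\kappa(D)|\le|\hat D-D|/\kappa(D)$. Now use $|\hat\mu|\le\hat D$ and $|\hat\mu-\mu|\le\Delta$.

We will also use that $|B^*|\le s(D)\le\kappa(D)$, and that $|B^*|\le|\mu|\le\Delta$ when $\iota=1$.

**Replicability.** We compare each run with the output $F^*$ on $(q^*,B^*)$, which is common to both. At a point with $y^*=1$ we have $1-q=(1-a^+)w+a^-p$ and $1-q^*=(1-a^*)\bar w$. The case $y^*=0$ is symmetric, so in general
$$|q-q^*|\le|p-\bar p|+|a-a^*|\,\bar w+\iota .$$
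By (4), each term of $\mathcal E^2$ is at most
$$\big(\Delta\,q(1-q)+s(D)|p-\bar p|+2\Delta\bar w+\Delta\iota\big)^2 .$$
Since $p$ is independent of the sample, $\mathbb E[\Delta^2\bar w]=\mathbb E[\Delta^2w]$. Using (R3), we obtain
$$\mathbb E\,\mathcal E^2=O\Big(\mathbb E\,\Xi+\frac{\alpha^2}\eta\sum D\,\mathrm{Var}\,p\Big)=O(\rho^2\alpha^2).$$

Also $\sigma^{*2}\le(\alpha^2/\eta)\sum D\bar w\le2\alpha^2$. Finally, the tilt is 1-Lipschitz in each of $p$ and $a$, and $\mathbb E\Delta\le\sqrt{2D/n}\le\sqrt2\,\rho\,\kappa(D)$. So (R1) and (4) give $\mathbb E|q(x)-q^*(x)|=O(\rho)$. Item 3 of Lemma 3.6 now yields $\Pr[F(x)\ne F^*(x)]=O(\rho)$.

**Accuracy.** We bound the three terms of (1). The first is at most $\alpha$ by Lemma 3.6. The third is at most $\alpha$ except with probability $O(\rho)$, by Markov's inequality.

For the second, $B^2q(1-q)\le2(\Delta^2+B^{*2})(w+\iota)$, so
$$\mathbb E\,\sigma^2\le4\,\mathbb E\,\Xi+\frac{2\alpha^2}\eta\sum D\bar w=O(\alpha^2).$$
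Under independent rounding, (2) gives $\Pr[\Gamma>2\alpha]\le\exp(-1/5\rho)+O(\rho^2)=O(\rho^2)$. Apply item 2 of Lemma 3.6 conditionally on $p$ and the sample, and then use Cauchy–Schwarz. The selected $F$ has $\Gamma(F)>2\alpha$ with probability $O(\rho)$. ∎

### 3.3 Lower Bounds for Replicable Prediction

We use the standard hard instance with one heavy noiseless point, together with the cubic potential of [Zha26].

*Proof of the lower bound in Theorem 1.3.* Suppose the learner uses $N$ samples. Let $x_0,\dots,x_k$ be shattered, with $k=d-1$. Put $\theta=\max\{\eta,20\alpha\}$ and $\gamma=20\alpha/\theta$. Give $x_0$ mass $1-\theta$ and label 1. Give each other $x_i$ mass $\theta/k$, and label it 1 with probability $(1+u_i)/2$, where $u_i\in[-\gamma,\gamma]$.

For $u\in\{\pm\gamma\}^k$ we have $\mathrm{OPT}=\theta(1-\gamma)/2\le\eta$. Each mislabeled $x_i$ costs excess error $20\alpha/k$, so the expected fraction mislabeled is at most $1/20+\beta\le0.15$. By averaging, we can fix an index $i$ and the other coordinates of $u$ so that the probability of labeling $x_i$ by 1 rises by at least $0.7$ as $u_i$ goes from $-\gamma$ to $\gamma$.

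Let $a_r(u_i)$ be this probability for a fixed seed $r$. The Fisher information of the sample about $u_i$ is $I(u_i)=N\theta/(k(1-u_i^2))$, so Cauchy–Schwarz gives $|a_r'|\le\frac12\sqrt I$. Replicability gives $\mathbb E_r[a_r(1-a_r)]\le\rho/2$ for every $u_i$.

Let $\Phi(a)=3a^2-2a^3$. Then $\Phi'(a)=6a(1-a)$ and $|\Phi(a)-a|\le a(1-a)$. Hence
$$0.7-\rho\le\mathbb E_r\big[\Phi(a_r(\gamma))-\Phi(a_r(-\gamma))\big]\le\frac{3\rho}2\int_{-\gamma}^{\gamma}\sqrt I\le\frac{3\pi}2\,\rho\gamma\sqrt{N\theta/k}.$$
Therefore $N=\Omega\big(k\theta/(\rho\alpha)^2\big)$.

For the confidence term, take $k=1$. The learner distinguishes $u_1=\gamma$ from $u_1=-\gamma$ with both error probabilities at most $\beta$. The Bhattacharyya coefficient of the two distributions is $1-\theta+\theta\sqrt{1-\gamma^2}\ge1-\theta\gamma^2$, and $\theta\gamma^2\le20\alpha\le1/2$. Le Cam's inequality gives
$$2\beta\ge\tfrac12(1-\theta\gamma^2)^{2N}\ge\tfrac12\exp(-4N\theta\gamma^2).$$
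So $N=\Omega(\theta\alpha^{-2}\log(1/\beta))$. Since $\theta=\Theta(\eta+\alpha)$, the two bounds prove the theorem. ∎

The second bound does not use replicability. It therefore also shows that the additive term in Theorem 1.2 is $O(m(\alpha,\beta)/\rho^2)$.

### 3.4 Unknown Noise Level

*Proof of Corollary 1.4.* Put $\varepsilon=(\Lambda+d\log(eN/d))/N$. Let $\hat h\in\mathcal H$ minimize the empirical error on $N'=\lfloor N/2\rfloor$ samples, and let $\hat O$ be the minimum value.

The relative deviation bounds of Vapnik and Chervonenkis [VC74] state the following. With probability $1-e^{-u}$, for all $h\in\mathcal H$, each of $\mathrm{err}(h)$ and $\widehat{\mathrm{err}}(h)$ is at most twice the other plus $O((d\log(eN/d)+u)/N)$. Thus $\mathbb E\,\mathrm{err}(\hat h)=O(\mathrm{OPT}+\varepsilon)$. Also $\hat O+\varepsilon=\Theta(\mathrm{OPT}+\varepsilon)$, except with probability $\min\{\beta/2,\rho\}$.

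Resampling one example raises $\hat O$ by at most $1/N'$, and only if $\hat h$ errs on the new example. By Efron–Stein, $\mathrm{Var}\,\hat O=O((\mathrm{OPT}+\varepsilon)/N)$. Draw a shared $\xi\sim\mathrm{Unif}[0,1]$ and set
$$\eta=C\cdot2^{\lceil\log_2(\hat O+\varepsilon)+\xi\rceil}.$$
Two runs choose different values of $\eta$ with probability
$$O\Big(\rho+\frac{\mathbb E|\hat O-\hat O'|}{\mathrm{OPT}+\varepsilon}\Big)=O\Big(\rho+\frac1{\sqrt{N\varepsilon}}\Big)=O(\rho).$$
With probability $1-\beta/2$ we have $\mathrm{OPT}\le\eta=O(\mathrm{OPT}+\varepsilon)$.

Now run the learner given by Theorems 2.1 and 3.1 at noise level $\eta$, with failure probability $\beta/2$ and accuracy $\alpha=C'\sqrt{\eta\Lambda/N}$. If $\alpha\ge1$, return a constant instead. Since $\eta\ge\Lambda/N$, the remaining samples suffice for a large constant $C'$. The excess error is as claimed, and rescaling $\rho$ by a constant completes the proof. ∎

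## 4 Replicable Prediction on Uncountable Domains

A standard Borel space is isomorphic to a Borel subset of $\mathbb R$, so we assume $\mathcal X\subseteq\mathbb R$. The resulting order need not be related to $\mathcal H$. We replace $\mathsf{Round}$ by a procedure that also receives many coarse hypotheses.

**Proposition 4.1.** Let $0<\alpha\le\eta$ and $\delta=\alpha/(180\ln(1/\rho))$. Suppose that each run receives a $(\rho,\eta)$-regular $p$ and, independently, $T_0\ge(\eta/\rho\delta)^2$ i.i.d. hypotheses $g_t$ with $\mathbb E\,\mathrm{err}(g_t)^2\le\eta^2$. Then Algorithm 4 draws $O(\eta/(\rho\delta)^2)$ samples and satisfies both conclusions of Proposition 3.3.

*Proof of Theorem 1.5.* Use Algorithm 1 with the base learner of Theorem 2.1. In Step 2, run Algorithm 4 with parameters $(\rho_1,20\eta_1,\alpha_1)$. It needs $T_0=O(\eta_1^2\log^2(1/\rho)/(\rho\alpha)^2)$ coarse hypotheses.

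To obtain them, put $\beta_1=\min\{1/10,\beta^{C/T_0}\}$ and let $\mathcal A_0$ be an $(\eta_1,\beta_1)$-learner at noise level $\eta$. Run $\mathsf{Ensemble}(\mathcal A_0,T_0,2\eta_1,2\eta_1,\beta_1)$. If it aborts, return the constant 0. Otherwise use the first $T_0$ hypotheses in its list.

By Proposition 3.2, this step adds $O(\rho_1)$ to the disagreement probability and supplies the moment condition. When $\mathrm{OPT}\le\eta$, it aborts with probability at most $\beta/10$. By Theorem 2.1, its sample cost is
$$O\Big(\frac{T_0d+\log(1/\beta)}{\eta_1}\Big)=O\Big(\frac{\eta_1}{\alpha^2}\Big(\frac{d\log^2(1/\rho)}{\rho^2}+\log\frac1\beta\Big)\Big).$$
The rest of the proof of Theorem 3.1 is unchanged. Finally, halve $\alpha$. ∎

> **Algorithm 4.** Set $n=\lceil\eta/(\rho\delta)^2\rceil$ and $L=20\delta$. The seed contains independent variables $\xi\sim\mathrm{Unif}[0,1]$, $\xi'\sim\mathrm{Unif}[1/3,2/3]$, and $r_b,r'_b,u_b,u'_b\sim\mathrm{Unif}[0,1]$ for each possible address $b$.
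>
> 1. Let $p_0$ be the average of the $g_t$, and let $g=\mathbb 1[p_0>\xi']$.
> 2. From $n$ samples, compute $\hat G(x)=\frac1n\sum_i|p_0(x_i)-y_i|\,\mathbb 1[x_i\le x]$. The *address* of $x$ is
> $$\big(\lfloor\hat G(x^-)/\delta+\xi\rfloor,\ \lfloor\hat G(x)/\delta+\xi\rfloor\big),$$
> where $\hat G(x^-)$ is the left limit. Call $x$ a *cut point* if the two coordinates differ. The other points with a given address $b$ form an interval $I_b$.
> 3. Draw $n$ new samples for the estimates below.
> 4. At a cut point $x$ with address $b$, let $q$ be the tilt of $p$ by $a=\mathrm{clip}_1(\hat\mu/\delta)$, and set $F(x)=\mathbb 1[q(x)>r_b]$.
> 5. On an interval $I_b$, let $\hat\ell_b(r)=\min\{L,\widehat{\mathrm{err}}_{I_b}(\mathbb 1[p>r])\}$. Put $\hat r_b=r'_b$ if $Lu_b<\hat\ell_b(r_b)-\hat\ell_b(r'_b)$, and $\hat r_b=r_b$ otherwise. Set $F=\mathbb 1[p>\hat r_b]$ on $I_b$ if $\hat\ell_b(\hat r_b)\le(10+5u'_b)\delta$, and $F=g$ on $I_b$ otherwise.

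There are finitely many addresses, and distinct cut points have distinct addresses.

*Proof of Proposition 4.1.* Let $G_0(x)=\mathrm{err}_{(-\infty,x]}(p_0)$ and $G=\mathbb EG_0$. Two applications of Lemma 2.3 give
$$\mathbb E\|G_0-G\|_\infty\le\frac{4\eta}{\sqrt{T_0}}\le4\rho\delta,\qquad\mathbb E\|\hat G-G_0\|_\infty\le4\sqrt{\frac\eta n}\le4\rho\delta.\tag{5}$$
Write $\ell(J,p,r)=\min\{L,\mathrm{err}_J(\mathbb 1[p>r])\}$ and $\ell_b(r)=\ell(I_b,p,r)$.

**Accuracy on Cut Points.** Condition on Steps 1 and 2. Apply Lemmas 3.4 and 3.5 with $K$ the set of cut points and $B=0$. Except with probability $O(\rho)$, we get $\mathrm{err}_K(F)\le\mathrm{err}_K(p)+3\alpha$.

**Accuracy on Intervals.** Let $N_b=\int_0^1(\hat\ell_b-\ell_b)^2$. A uniform threshold preserves error in expectation, so
$$\mathbb E\sum_bN_b\le\mathbb E\,\mathrm{err}(p)/n\le\rho^2\delta^2 .$$
By Markov's inequality and (5), the following all hold except with probability $O(\rho)$:

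- $\sum_bN_b\le\delta^2$;
- for every $b$, $|\hat\ell_b-\ell_b|\le\delta$ at both $r_b$ and $r'_b$;
- $\|\hat G-G_0\|_\infty\le\delta$.

The measure with distribution function $\hat G$ gives each $I_b$ mass at most $\delta$. So $\mathrm{err}_{I_b}(g)\le3\,\mathrm{err}_{I_b}(p_0)\le9\delta$. If Step 5 uses $g$, then $\ell_b(\hat r_b)\ge9\delta$. If it uses the threshold, then $\ell_b(\hat r_b)\le16\delta<L$, so the truncation is inactive. In both cases,
$$\mathrm{err}_{I_b}(F)\le\ell_b(\hat r_b).$$
Since $\int\ell_b\le\mathrm{err}_{I_b}(p)$, it suffices to show that the variables $X_b=\ell_b(\hat r_b)-\int\ell_b$ sum to at most $2\alpha$.

Condition on $\xi$ and on data satisfying the first item. The $X_b$ are then independent, and each ranges over an interval of length $L$. Put $V_b=\mathrm{Var}\,\ell_b(r_b)$ and $A=\ell_b(r_b)-\ell_b(r'_b)$, and let $\hat A$ be the empirical version of $A$. We have $\mathbb EA^2=2V_b$, $\mathbb E(A^+)^2=V_b$, and $\mathbb E(\hat A-A)^2\le2N_b$. Hence
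$$L\,\mathbb EX_b=-\mathbb E[A\hat A^+]\le-V_b+\mathbb E\big[|A|\,|\hat A-A|\big]\le-V_b/2+2N_b .$$
Also $\mathbb EX_b^2\le2V_b$. With $V=\sum_bV_b$, the sum $\sum_bX_b$ has mean at most $\alpha-V/(2L)$ and variance at most $2V$. Bernstein's inequality with deviation $\alpha+V/(2L)$ gives
$$\Pr\Big[\sum_bX_b>2\alpha\Big]\le\exp(-\alpha/9L)=\rho .$$
Adding the cut points proves the accuracy claim.

**Replicability of Addresses.** Fix $x$, and define its *ideal address* using $G$ in place of $\hat G$. Let $\gamma=\|\hat G-G\|_\infty/\delta$. This is independent of $\xi$, and $\mathbb E\gamma\le8\rho$ by (5). So the address of $x$ is ideal except with probability $O(\rho)$.

From now on, all expectations are restricted to the event that the address of $x$ is ideal in both runs. On this event the runs use the same variables $r_b,r'_b,u_b,u'_b$, which are still independent and uniform.

**Replicability at Cut Points.** Let $a^*=\mathrm{clip}_1(\mu(x)/\delta)$. If $D(x)\le4\eta$, then $\mathbb E|a-a^*|\le\sqrt{4\eta/n}/\delta\le2\rho$.

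If $D(x)>4\eta$, then (R2) gives $|\mu(x)|\ge D(x)-2\eta>D(x)/2$. In this case $a=a^*$ unless $|\hat\mu(x)-\mu(x)|>D(x)/4$, which has probability at most $16/(nD(x))\le4\rho^2$.

Together with (R1), this shows that the two values of $q(x)$ differ by $O(\rho)$ in expectation. So the labels differ with probability $O(\rho)$.

**Replicability on Intervals.** The bits $g(x)$, $\mathbb 1[p(x)>r_b]$, and $\mathbb 1[p(x)>r'_b]$ each differ between runs with probability $O(\rho)$. The other decisions in Step 5 compare values of $\hat\ell_b$ with uniform thresholds on ranges of length $\Omega(\delta)$. It therefore suffices to show that, for uniform $r$, the two values of $\hat\ell_b(r)$ differ by $O(\rho\delta)$ in expectation. Let $I$ be the ideal interval containing $x$. There are three sources of difference.

*Sampling.* Let $e$ be the untruncated error on $I_b$. If $e\le2L$, then $\mathbb E|\hat\ell_b(r)-\ell_b(r)|\le\sqrt{2L/n}$. If $e>2L$, the same expectation is at most $L\Pr[\hat e<e/2]\le2L/\sqrt{ne}\le\sqrt{2L/n}$. This is $O(\rho\delta)$ because $\delta\le\eta$.

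*Boundaries.* We compare $\ell(I_b,p,r)$ with $\ell(I,p,r)$. A sum truncated at $L$ is 1-Lipschitz in each of its truncated summands, so we may treat the two sides of $x$ separately. Put
$$R(v)=\{z>x:G(z)-G(x)<\delta v\}.$$
The part of $I$ to the right of $x$ is $R(v)$, where $v=1-\big((G(x)/\delta+\xi)\bmod1\big)$ is uniform. The corresponding part of $I_b$ lies between $R(v-\gamma)$ and $R(v+\gamma)$. The function $\varphi(v)=\ell(R(v),p,r)$ is nondecreasing with values in $[0,L]$, so
$$\int_0^1\big(\varphi(v+\gamma)-\varphi(v-\gamma)\big)\,dv\le2L\gamma .$$
The left side of $x$ is treated in the same way, using left limits. The expected difference is at most $4L\,\mathbb E\gamma=O(\rho\delta)$.

*The ensemble.* Fix $I$. We compare $\ell(I,p,r)$ with $\ell(I,p',r)$, treating false positives and false negatives separately. Let $f_p(r)=\Pr_{(z,y)\sim\mathcal D}[z\in I,\ y=0,\ p(z)>r]$, and let $\Psi_t(p)$ be the length of $\{r\in[0,1]:f_p(r)>t\}$. Since $f_p$ and $f_{p'}$ are nonincreasing,
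$$\int_0^1\big|\min\{L,f_p\}-\min\{L,f_{p'}\}\big|\,dr=\int_0^L|\Psi_t(p)-\Psi_t(p')|\,dt .$$
If $p'\le p+\varepsilon$ everywhere, then $f_{p'}(r+\varepsilon)\le f_p(r)$. So $\Psi_t$ is 1-Lipschitz in the supremum norm. By (R1), the right side has expectation at most $\sqrt2\,\rho L$. False negatives are symmetric.

Adding the three contributions completes the proof. ∎

## A Omitted Proofs

*Proof of Lemma 2.3.* By truncation, we may assume there are finitely many measures. By symmetrization, the left side is at most $2\,\mathbb E\sup_t|\sum_i\epsilon_i\pi_i(-\infty,t]|$, where the $\epsilon_i$ are independent uniform signs.

Condition on the $\pi_i$ and discard those that vanish. Draw independent points $\theta_i\sim|\pi_i|/\|\pi_i\|$, and let $s_i$ be the sign of $\pi_i$ at $\theta_i$. Then
$$\pi_i(-\infty,t]=\|\pi_i\|\;\mathbb E\big[s_i\mathbb 1[\theta_i\le t]\big].$$
By Jensen's inequality, we may move this expectation outside the supremum. For fixed $\theta_i$, the supremum is at most the largest absolute partial sum of the terms $\epsilon_is_i\|\pi_i\|$, taken in the order of the $\theta_i$. Doob's $L_2$ inequality bounds its mean by $2(\sum_i\|\pi_i\|^2)^{1/2}$. A final application of Jensen's inequality gives the lemma. ∎

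*Proof of Lemma 3.4.* Fix $x$, and assume by symmetry that $y^*=1$, so $D_1\ge D_0$. Let $\varepsilon_x=\mathrm{err}_{\{x\}}(\bar p)=D_1\bar w+D_0(1-\bar w)$. Then $D\bar w\le2\varepsilon_x$ and $D_0\le\varepsilon_x$. By (R2), $\sum_x\varepsilon_x\le\eta$. This proves the first claim.

Since $\mathbb E\Delta^2\le2D/n$ and $p$ is independent of the sample, $\mathbb E[\Delta^2w]\le4\varepsilon_x/n$. It remains to show that
$$\mathbb E[\Delta^2\iota]=O(D_0/n).$$
If $D_0>D_1/4$, this follows from $\mathbb E\Delta^2\le10D_0/n$.

Otherwise, let $N_0,N_1$ be the counts of the two labels at $x$. When $\iota=1$ we have $N_0>N_1$, so $N_0\ge1$ and $n\Delta\le2(N_0+nD_1)$. Summing over which example equals $(x,0)$ gives
$$n^2\,\mathbb E[\Delta^2\iota]\le4\,\mathbb E\big[N_0(N_0+nD_1)^2\iota\big]=4nD_0\,\mathbb E\big[(N_0'+1+nD_1)^2\,\mathbb 1[N_0'\ge N_1']\big],$$
where $N'_0,N'_1$ are the counts in $n-1$ samples. Now
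$$\Pr[N'_0\ge N'_1]\le\mathbb E\,2^{N'_0-N'_1}=(1+D_0-D_1/2)^{n-1}\le\exp\big(-(n-1)D_1/4\big),$$
and $\mathbb E(N'_0+1+nD_1)^4=O((1+nD_1)^4)$. By Cauchy–Schwarz, the expectation multiplying $4nD_0$ is bounded by an absolute constant. Summing over $x\in K$ proves the second claim. ∎
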